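\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\PP}{\mathcal P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{proposition}{\sc Proposition}
\newtheorem{corollary}{\sc Corollary}
\newtheorem{lemma}{\sc Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\title{\bf Lower Bounds for Multi-Stage Estimation of the Spatial Scalar-on-Function Quantile Regression Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spatial scalar-on-function quantile regression model of Mutis, Beyaztas, Karaman and Shang comes with two estimators: a fast one that runs three quantile regressions, and a slow one that runs a regression at every point of a grid. This paper studies how far that trade-off can be improved. Our lower bounds use a network of pairs, a predictor of rank one, independent ranks, a strong instrument and linearity at the target quantile. They apply to deterministic procedures whose fits are evaluated without sampling error. First, no terminating sequence of finite-dimensional convex fits, with almost everywhere differentiable losses and unique minimizers, recovers the spatial parameter throughout this class. In this sense, two-stage least squares has no quantile counterpart. Second, for densities with $s-1\ge1$ bounded derivatives, procedures that regress $k$ spatially filtered responses on exogenous variables have worst-case error at least $\exp(-C\omega_s^k)$, where $\omega_s>1$ solves $\omega^s=\omega^{s-1}+\dots+1$. An interpolation scheme attains this order and tolerates sampling error. On this class, accuracy $n^{-1/2}$ therefore takes $\log\log n/\log\omega_s+O(1)$ filtered regressions. For $s=2$, $\omega_s$ is the golden ratio.
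\end{abstract}

\section{Introduction}\label{sec1}

Functional data analysis treats a curve as a single observation, and scalar-on-function regression relates such a curve to a real response \citep[see, e.g.,][]{RS}. When the units are located in space, neighboring responses also act on one another. Let $\{Y_i,\X_i(u)\}$, $i\in\{1,\dots,n\}$, be the data, let $\bm W$ be a row-normalized weight matrix, and write $D_i=(\bm WY)_i$ for the spatial lag. The mean model is
\[
Y_i=\alpha+\rho D_i+\int_{\mathcal I}\X_i(u)\beta(u)\,du+\varepsilon_i .
\]
The lag is endogenous, but the remedy is cheap. If the curves have finitely many principal component scores, two least squares regressions recover $\rho$, with the lagged scores as instruments \citep[see, e.g.,][]{KP}.

Quantile regression (QR), due to \citet{KB}, lets the coefficients depend on a level $\tau$. \citet{SY} developed instrumental variable QR for spatial autoregressions, and \citet{MBKS} introduced the version with a functional predictor, the SSoFQRM. The latter authors give two estimators. The first, ``KM'', follows \citet{Am} and \citet{KM}. It imitates two-stage least squares and needs three QR fits. The second, ``CH'', follows \citet{CH06}. It fits a QR to the filtered response $Y-r\bm WY$ for each $r$ in a grid and returns a grid point, so uniform accuracy $n^{-1/2}$ requires a grid of order $\sqrt n$ points. In the reported timings, CH is slower by a factor of ten or more. The KM strategy has since been extended to functional responses by \citet{FBB}.

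It is known that substituting fitted values can fail when effects vary across quantiles \citep[see][]{CH06}. Control functions give a two-stage method under an additional triangular structure \citep{Lee}. Without such structure, existing methods search a grid, solve a mixed-integer program \citep{CL}, or iterate convex subproblems to a fixed point \citep{KW}. This leaves two questions. Can some better finite sequence of regressions do for quantiles what two-stage least squares does for means? If not, how many regressions are needed?

In this study, we answer both questions on a small and well-identified subclass of the SSoFQRM, in which the sites form pairs and the quantile function is linear at the target level. Theorem~\ref{th1} shows that no terminating sequence of regular convex fits is Fisher consistent for the spatial parameter. The losses, regressors and weights may depend on all earlier fits. Theorem~\ref{th2} gives a quantitative lower bound for deterministic procedures that, like KM and CH, regress filtered responses on exogenous variables. Theorem~\ref{th3} attains it. The last two results determine the required number of filtered fits up to an additive constant.

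Theorem~\ref{th1} is closest to work on elicitation complexity, which asks how many parameters an $M$-estimator needs in order to determine a functional \citep{FK}. The bounds of \citet{FFW} for convex losses, and of \citet{DF} for the mode, count the linear constraints needed to fix the functional. Here finitely many moment equations do fix it, so a different argument is needed. To our knowledge, no impossibility result of this kind was available for instrumental variable QR, with or without spatial dependence.

Several of our tools are classical. The orders $\omega_s$ come from inverse interpolation \citep{Tr}. Lower bounds for scalar root finding are due to \citet{BWW} and, on average, to \citet{NRW}, and root finders were applied to instrumental variable QR by \citet{KW}. The additional difficulty in Theorem~\ref{th2} is that each evaluation reveals a whole distribution, and that the alternatives must remain spatial quantile models. We handle it with the null functions of tomography \citep{SSW} and the flow of \citet{Mo}.

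Section~\ref{sec2} presents the model and the class of examples, and Section~\ref{sec3} states the results. Section~\ref{sec4} illustrates the size of the two-stage error, and Section~\ref{sec5} concludes. The conditions and proofs are collected in the supplement.

\section{Spatial scalar-on-function quantile regression model}\label{sec2}

Fix $\tau\in(0,1)$. We use the structural form of the SSoFQRM on which the CH estimator is based:
\begin{equation}\label{model}
Y_i=Q(D_i,\X_i,U_i),\qquad
Q(d,x,\tau)=\alpha_\tau+\rho_\tau d+\int_{\mathcal I}x(u)\beta_\tau(u)\,du .
\end{equation}
Here $Q$ is strictly increasing in its last argument, and the second equation holds on the support of $(D_i,\X_i)$. The ranks $U_i$ are independent, uniform on $(0,1)$, and independent of the curves.

A lower bound is stronger when its class is smaller, so we specialize. Let $n$ be even, and let $\bm W$ join the sites in pairs, each site having its partner as its only neighbor. The pairs are independent and identically distributed. Let $\X_i=\xi_i\phi$, where $\phi$ is a bounded function of unit norm and the $\xi_i$ are independent random signs. Let $\beta_\tau=b\phi$ and $\alpha_\tau=0$.

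The \emph{reference law} $P_0$ is given by $Y_i=\xi_i+U_i-\tau$. Under $P_0$, a pair $(Y_1,Y_2)$ is uniform on
\[
\Z=J\times J,\qquad J=[-1-\tau,-\tau]\cup[1-\tau,2-\tau].
\]
This set consists of four unit squares, one for each value of $(\xi_1,\xi_2)$, so we regard the scores as functions on $\Z$. For $\eta=(\rho,b)$, define the residuals
\[
e_1(\eta)=y_1-\rho y_2-b\xi_1,\qquad e_2(\eta)=y_2-\rho y_1-b\xi_2 .
\]
Fix an integer $s\ge2$ and $\delta>0$. The class $\PP=\PP_s(\delta)$ consists of the laws $f\,dP_0$ with the following two properties.
\begin{enumerate}
\item[(i)] The density $f$ is symmetric in $(y_1,y_2)$, and $\|f-1\|_{C^{s-1}(\Z)}<\delta$.
\item[(ii)] For some $\eta$ with $|\eta-(0,1)|<\delta$, the variables $\xi_1,\xi_2,\ind\{e_1(\eta)\le0\},\ind\{e_2(\eta)\le0\}$ are independent, with $\Pr(\xi_i=1)=1/2$ and $\Pr\{e_i(\eta)\le0\}=\tau$.
\end{enumerate}
Throughout, $0<\delta\le\delta_0$, where $\delta_0$ is a small constant depending on $\tau$ and $s$. The next proposition shows that all these laws belong to the model.

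\begin{proposition}\label{prop}
For each $f\in\PP$, the parameter $\eta=\eta(f)$ is unique, and it is continuous in $f$. The law is generated by~\eqref{model} with $\rho_\tau=\rho$, $\beta_\tau=b\phi$, independent ranks, and one function $Q$ common to all sites. The equations in~\eqref{model} have a unique solution $Y$.
\end{proposition}

The neighbor's score is a strong instrument in $\PP$, since its two values place the lag in disjoint intervals. Our bounds therefore owe nothing to weak identification or to the dimension of the predictor. A pair is also one observation from an ordinary instrumental variable QR model, with outcome $Y_1$, endogenous regressor $Y_2$, control $\xi_1$ and instrument $\xi_2$. The lower bounds thus apply to that model as well.

\section{Parameter estimation}\label{sec3}

\subsection{Estimation procedures based on convex fits}

Let $z_i=(Y_i,D_i,\xi_i,(\bm W\xi)_i)$. Since $\bm W^2$ is the identity, $z_i$ contains every spatial lag of every variable. A \emph{convex fit} minimizes $\sum_iL(z_i;\theta)$ over $\theta\in\mathbb R^p$, for a loss $L$ that is convex in $\theta$. Its population value minimizes $\mathbb E\,L(z_i;\theta)$. Least squares, QR at any level, their weighted versions, and regressions on fitted values or estimated control functions are all of this form.

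A \emph{multi-stage procedure} chooses a dimension and a loss, receives the minimizer, and either continues or stops and reports a number. Each choice is an arbitrary function of the minimizers received so far. The procedure is \emph{Fisher consistent} if it reports $\rho_\tau$ when every fit returns its population value.

In the mean model on the same network, such a procedure exists. One regresses $Y_1$ and $Y_2$ on $(1,\xi_1,\xi_2)$ and takes the ratio of the two coefficients of $\xi_2$. The following theorem shows that the quantile model admits none.

\begin{theorem}\label{th1}
Consider a multi-stage procedure, run with population fits, that stops after finitely many stages at every law in $\PP$. Assume its losses satisfy conditions $A_1$ and $A_2$ of the supplement: they are convex, integrable and almost everywhere differentiable, and their minimizers are unique. Then there is a family of laws in $\PP$ on which all its fits return the same values, while $\rho_\tau$ ranges over an interval. In particular, the procedure is not Fisher consistent on $\PP$.
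\end{theorem}

This holds for every smoothness $s$ and arbitrarily small $\delta$, and the number of stages need not be bounded in advance. It does not contradict Theorem~3.1 of \citet{MBKS}, which presupposes that the reduced-form quantiles are linear and combine as reduced-form means do. It shows that further convex stages cannot free the KM approach from every assumption beyond~\eqref{model}.

The idea of the proof is as follows. A fit that determined $\rho_\tau$ would need a score that jumps across the true quantile line. We reweight the data so that this line can rotate about a point without disturbing the moment equations. All the corresponding fits then minimize a single convex function, which forces their scores to coincide. Their jumps, however, lie on infinitely many different lines.

\subsection{Estimation procedures based on spatial filtering}

Both estimators of \citet{MBKS} use the responses only through regressions of $Y_i-rD_i$ on exogenous variables. KM uses $r=0$ and $r=\infty$, where $r=\infty$ stands for $D_i$ itself. CH uses $r=\infty$ and a grid.

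To cover all such regressions, let a \emph{query} at $r\in\mathbb R\cup\{\infty\}$ return the entire joint law of $(Y_1-rY_2,\xi_1,\xi_2)$. One query then supplies the population fit of that filtered response for every loss, every quantile level and every number of lagged instruments. Let $\omega_s\in(1,2)$ be the positive root of
\[
\omega^s=\omega^{s-1}+\dots+\omega+1 .
\]
Thus $\omega_2=(1+\sqrt5)/2$, and $\omega_s$ increases to $2$ with $s$.

\begin{theorem}\label{th2}
There is a constant $C=C(\tau,s,\delta)$ such that every deterministic procedure making at most $k$ queries, each chosen in the light of the earlier answers, satisfies
\[
\sup_{\PP}|\widehat\rho-\rho_\tau|\ \ge\ \exp(-C\omega_s^k).
\]
\end{theorem}

For the matching upper bound, we allow any network and any finite number of scores. Fix a scalar instrument $Z_i$. Let $\widehat\varsigma(r)$ be its coefficient in the level-$\tau$ QR of $Y_i-rD_i$ on an intercept, the scores and $Z_i$, and let $\varsigma(r)$ be the population coefficient. CH looks for the zero $\rho_\tau$ of $\varsigma$ on a grid. Algorithm~\ref{alg} places the candidates adaptively instead.

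\begin{algo}[Estimation with at most $k$ fits]\label{alg}\leavevmode
\begin{enumerate}
\item Bisect $[-1,1]$ a total of $k_0$ times, keeping the right half when $\widehat\varsigma$ is positive at the midpoint and the left half otherwise. Let $r_0$ be the final midpoint.
\item For $j=1,\dots,s$, put $r_j=r_0+10^{s+1-j}2^{-k_0}$ and compute $v_j=\widehat\varsigma(r_j)$.
\item For $j>s$, compute $v_j=\widehat\varsigma(r_j)$ at
\[
r_j=\sum_{i=j-s}^{j-1}r_i\prod_{\substack{j-s\le l<j\\ l\ne i}}\frac{v_l}{v_l-v_i}.
\]
\item Stop after $k$ fits, or when the next candidate is undefined or outside $[-1,1]$. Return the evaluated candidate $\widehat\rho$ with the smallest $|\widehat\varsigma|$.
\end{enumerate}
\end{algo}

For $s=2$, step~3 is the secant method, which can be read as an iteration of KM. With one excluded instrument, equivariance of QR shows that KM equals $\widehat\varsigma(0)/\widehat\Pi$, where $\widehat\Pi$ is the coefficient of $Z_i$ in the QR of $D_i$. This is the secant step from the two candidates $0$ and $-\infty$.

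\begin{theorem}\label{th3}
Assume condition $A_3$ of the supplement: $\varsigma$ has a single well-separated zero and is $C^s$ near it, with constant $\kappa$. Put $\epsilon_n=\sup_{|r|\le1}|\widehat\varsigma(r)-\varsigma(r)|$. There are positive constants $k_0,c,C$, depending only on $s$ and $\kappa$, such that Algorithm~\ref{alg} satisfies
\[
|\widehat\rho-\rho_\tau|\le C\epsilon_n+C\exp(-c\,\omega_s^k).
\]
On $\PP$, with $Z_i=(\bm W\xi)_i$, condition $A_3$ holds with a common $\kappa$, and $\epsilon_n=O_p(n^{-1/2})$ uniformly.
\end{theorem}

Theorem~\ref{th3} applies to population fits with $\epsilon_n=0$. Combining it with Theorem~\ref{th2} gives the exact count.

\begin{corollary}\label{cor}
The least number of queries with which a deterministic procedure can guarantee error at most $n^{-1/2}$ on $\PP$ is
\[
\frac{\log\log n}{\log\omega_s}+O(1).
\]
With $\log\log n/\log\omega_s+O(1)$ sample QR fits, Algorithm~\ref{alg} is uniformly $\sqrt n$-consistent on $\PP$.
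\end{corollary}

The lower bound allows the procedure to depend on $n$. As in the statistical query model of \citet{Ke}, it covers every deterministic rule that must succeed whenever its fits lie within a tolerance of their population values. It does not cover rules that exploit the fine structure of the sampling error.

\section{A Gaussian illustration}\label{sec4}

The laws in $\PP$ are close to a location model, so the errors in Theorem~\ref{th1} may be small. For KM itself, the error can be large in a familiar model. On the network of pairs, let
\[
Y_i=\rho D_i+\gamma c\,\xi_i+(1+\gamma\xi_i)\varepsilon_i,
\]
with independent standard normal errors and small $\gamma>0$. Then~\eqref{model} holds at every level, with $\rho_\tau=\rho$. Put $\zeta=\Phi^{-1}(\tau)/\sqrt{1+\rho^2}$. Solving the two equations of a pair shows that the conditional $\tau$-quantile of $(1-\rho^2)Y_1$ given the scores is
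\[
\text{constant}+\gamma\{(c+\zeta)\xi_1+\rho(c+\rho\zeta)\xi_2\}+O(\gamma^2).
\]
For $c\ne-\zeta$, the population value of KM, fitted with an intercept, is therefore
\[
\rho\,\frac{c+\rho\zeta}{c+\zeta}+O(\gamma).
\]
At $\rho=0.5$, $\tau=0.9$ and $c=-0.75$, this tends to about $-0.22$ as $\gamma\to0$. Thus KM can reverse the sign of the spatial dependence.

\section{Conclusion}\label{sec5}

On a strongly identified subclass of the SSoFQRM, no terminating sequence of regular convex fits is Fisher consistent for the spatial parameter. The grid search, on the other hand, can be reduced from order $\sqrt n$ fits to $\log\log n/\log\omega_s+O(1)$. For deterministic procedures based on filtered population fits, no further reduction is possible.

Several questions remain. First, Theorem~\ref{th1} gives no error bound that is uniform over procedures, and it would be useful to have one in terms of the total number of fitted parameters. Second, our examples use pairs and are linear only at the target level. This rules out methods meant for all of~\eqref{model}, but it leaves open connected lattices and models that are linear at all levels. Lastly, we have not treated randomized procedures.

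\newpage
\begin{center}\large Supplement\end{center}

This supplement contains the proofs. We use the following conditions.
\begin{itemize}
\item[$A_1$] Each loss $L(z;\cdot)$ is convex on $\mathbb R^p$. For every $\theta$, the function $L(\cdot;\theta)$ is $P_0$-integrable, and $L(z;\cdot)$ is differentiable at $\theta$ for almost every $z$.
\item[$A_2$] Each population fit has a unique minimizer at every law of $\PP$ at which the procedure calls it.
\item[$A_3$] For some $\kappa\in(0,1)$, we have $|\rho_\tau|\le1-\kappa$, and $\varsigma(r)/(\rho_\tau-r)\ge\kappa$ for all $r\in[-1,1]\setminus\{\rho_\tau\}$. The $C^s$ norm of $\varsigma$ on $[\rho_\tau-\kappa,\rho_\tau+\kappa]$ is at most $1/\kappa$.
\end{itemize}
Condition $A_1$ admits the check loss whenever the residual has no atom at zero. Condition $A_2$ makes the output of a fit well defined. Condition $A_3$ expresses identification and smoothness, with the sign of the instrument chosen suitably.

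\subsection*{Preliminary results}

Write $\sigma(y_1,y_2)=(y_2,y_1)$, $\ip hg=\int hg\,dP_0$ and $\|\cdot\|=\|\cdot\|_{C^{s-1}(\Z)}$. Let $V_0$ be the space of symmetric functions that are constant on each square.

For $\eta$ near $(0,1)$, the lines $e_1=0$ and $e_2=0$ cut each square into four \emph{quadrants}, separated by four \emph{arms}. The sixteen quadrants form ten orbits under $\sigma$. Discard the three orbits on which both residuals are positive, and let $\bm m_\eta$ be the vector of indicators of the other seven. The map $\eta\mapsto\bm m_\eta$ is Lipschitz in $L^1$. For symmetric $f$, the distributional requirement in~(ii) is equivalent to
\begin{equation}\label{mom}
f-1\perp V_0,\qquad \ip{\bm m_\eta}f=\bm\pi:=\ip{\bm m_{(0,1)}}1 .
\end{equation}
A nonzero combination $\bm c^\top\bm m_\eta$ vanishes on one quadrant of each square, so it jumps across some arm.

\begin{proof}[Proof of Proposition~\ref{prop}]
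Suppose that $\eta$ and $\eta'$ both satisfy~\eqref{mom}. On each of the two squares with $\xi_1=1$, their lines $e_1=0$ cut off the same probability. Since $f>0$, the affine function $(\rho'-\rho)y_2+b'-b$ must vanish somewhere in each component of $J$. Hence $\eta=\eta'$. Continuity follows from uniqueness and compactness.

We next construct the ranks. On each square, use the coordinates $x_i=y_i-\xi_i+\tau\in[0,1]$. The two lines are $x_1=\tau+c_1(x_2)$ and $x_2=\tau+c_2(x_1)$, where the $c_i$ are affine with coefficients $O(\delta)$. Fix a smooth $\psi$ supported in $(0,1)$ and equal to one near $\tau$. Then
\[
T_1(x)=\bigl(x_1-c_1(x_2)\psi(x_1),\ x_2-c_2(x_1)\psi(x_2)\bigr)
\]
is a diffeomorphism of the square that preserves its sides and sends the two lines to $x_1=\tau$ and $x_2=\tau$. It carries the conditional density on the square to a density $h$ with $\|h-1\|_{C^1}=O(\delta)$.

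By~(ii), the function $H(x)=\int_0^{x_1}\!\int_0^{x_2}(h-1)$ vanishes on $\{0,\tau,1\}^2$. Let $I_j$ denote quadratic interpolation in $x_j$ at the nodes $0,\tau,1$, so that $I_1I_2H=0$. Put
\[
H_1=\tfrac12(H-I_1H+I_2H),\quad H_2=\tfrac12(H+I_1H-I_2H),\quad
F=(\partial_2H_1,\partial_1H_2).
\]
Then $\operatorname{div}F=h-1$ and $\|F\|_{C^1}=O(\delta)$. Also $I_jH_j=0$, so $F$ is tangent to the six lines $x_j\in\{0,\tau,1\}$. The densities $h_t=(1-t)h+t$ satisfy $\partial_th_t+\operatorname{div}F=0$. The time-one flow $T_2$ of $F/h_t$ therefore carries $h$ to the uniform density \citep{Mo}. It preserves the six lines and is within $O(\delta)$ of the identity in $C^1$.

Define $(U_1,U_2)=T_2T_1(x)$. Given the scores, this vector is uniform on the unit square, and $U_i\le\tau$ exactly when $e_i\le0$. The construction commutes with $\sigma$, so $U_1=G(Y_1,Y_2)$ and $U_2=G(Y_2,Y_1)$ for one function $G$. For $d\in J$, the map $y\mapsto G(y,d)$ increases strictly from $0$ to $1$ on $[\xi-\tau,\xi+1-\tau]$. Let $Q(d,\xi\phi,\cdot)$ be its inverse. Then~\eqref{model} holds.

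Finally, $Q(d,\xi\phi,t)$ is within $O(\delta)$ of $\xi+t-\tau$ in $C^1$. Extend it in $d$ linearly across the gap of $J$ and constantly outside. It is then a contraction in $d$, so the solution $Y$ is unique.
\end{proof}

Let $S\supset V_0$ be a finite-dimensional space of symmetric integrable functions, and let $f\in\PP$. Put
\[
\PP(f,S)=\{f'\in\PP:\ f'-f\perp S\}.
\]
Call $(f,S)$ \emph{free} if the coordinates of $\bm m_{\eta(f)}$ are linearly independent modulo $S$. For example, $(1,V_0)$ is free. Freeness persists under small changes of $f$.

Smooth symmetric functions separate symmetric integrable ones. Hence every finite independent family of the latter has a dual family of the former.

\begin{lemma}\label{slide}
Let $(f,S)$ be free, and put $\eta=\eta(f)$. For $\eta'$ near $\eta$, and for every smooth symmetric $g\perp S$ of small norm, there is a smooth function $\Delta(\eta',g)$ such that $f+g+\Delta(\eta',g)$ belongs to $\PP(f,S)$ and has parameter $\eta'$. The map $\Delta$ is continuous, and $\Delta(\eta,g)=0$ when $g\perp\bm m_\eta$. In particular, the values of $\rho_\tau$ on $\PP(f,S)$ include an interval.
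\end{lemma}

\begin{proof}
Choose seven smooth symmetric functions that are orthogonal to $S$ and dual to $\bm m_\eta$, and seek $\Delta$ in their span. The equation $\ip{\bm m_{\eta'}}{f+g+\Delta}=\bm\pi$ is a linear system that depends continuously on $(\eta',g)$. Its matrix is the identity at $\eta'=\eta$.
\end{proof}

The next lemma is the main step. Since all laws in $\PP$ are symmetric, we replace each loss by its average with $L(\sigma z;\theta)$. Let $T(\theta)$ be the span of the $p$ coordinates of $\nabla L(\cdot;\theta)$.

\begin{lemma}\label{key}
Let $(f,S)$ be free. Let $L$ satisfy $A_1$ and have a unique population minimizer $\theta(f')$ for each $f'\in\PP(f,S)$. Then every neighborhood of $f$ in $\PP(f,S)$ contains an $f'$ for which $(f',S+T(\theta(f')))$ is free.
\end{lemma}

\begin{proof}
\emph{Step 1: a point of maximal rank.}
By convexity, the gradients at all $\theta$ in a bounded set are dominated by one integrable function, and they converge almost everywhere along convergent sequences of $\theta$. Thus $\theta\mapsto\nabla L(\cdot;\theta)$ is continuous in $L^1$. The map $f'\mapsto\theta(f')$ is also continuous, because minimizers of convex functions converge when the pointwise limit has a unique minimizer.

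Shrink the neighborhood to an open one on which $(f',S)$ is free. Replace $f$ by a point of it at which
\[
E(f')=S+\operatorname{span}\bm m_{\eta(f')}+T(\theta(f'))
\]
has the largest dimension, and write $\eta=(\rho,b)=\eta(f)$. We show that this $f$ has the required property.

Choose $q\ge0$ coordinates $\bm h(\theta)$ of $\nabla L(\cdot;\theta)$ that, together with $\bm m_\eta$ and a basis of $S$, form a basis of $E(f)$. Independence persists under small perturbations, and the dimension is maximal. Hence the corresponding functions form a basis of $E(f')$ for all nearby $f'\in\PP(f,S)$. The remaining coordinates of $\nabla L$ have coefficients in this basis that are continuous in $f'$.

Suppose that $(f,S+T(\theta(f)))$ is not free. Then $S+T(\theta(f))$ contains a nonzero combination $\bm c^\top\bm m_\eta$, which jumps across some arm. By symmetry, we may take this arm to lie on $e_1=0$. Continuity of the coefficients gives the following statement.
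\begin{quote}
$(*)$ For all nearby $f'\in\PP(f,S)$, the space $S+T(\theta(f'))$ contains a combination of the coordinates of $\bm m_{\eta(f')}$ that jumps across the corresponding arm.
\end{quote}

\emph{Step 2: rotating the arm.}
Take an interior point $z^*$ of the arm. Let $d^*$ be its second coordinate and $\xi^*$ its value of $\xi_1$. Put $\eta_t=(\rho+t,\ b-td^*\xi^*)$, and abbreviate $e_i=e_i(\eta)$. On the square containing $z^*$,
\[
e_1(\eta_t)=e_1-t(y_2-d^*),
\]
so the line rotates about $z^*$. On all of $\Z$, we have $|e_i(\eta_t)-e_i|\le4|t|$.

Choose smooth symmetric functions $\bm g=(g_1,\dots,g_q)$ that are orthogonal to $S$ and $\bm m_\eta$, and dual to $\bm h(\theta(f))$. For small $t$ and $\bm v\in\mathbb R^q$, Lemma~\ref{slide} gives the law
\[
f_{t,\bm v}=f+\bm v^\top\bm g+\Delta(\eta_t,\bm v^\top\bm g)\in\PP(f,S),
\]
with parameter $\eta_t$. Write $\theta_{t,\bm v}=\theta(f_{t,\bm v})$. The first-order condition at $f_{0,\bm v}=f+\bm v^\top\bm g$ yields
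\[
\ip{\bm h(\theta_{0,\bm v})}f=-\ip{\bm h(\theta_{0,\bm v})}{\bm v^\top\bm g}=-\bm v+o(|\bm v|).
\]
Fix $\nu>0$ so small that Step~1 applies to $f_{t,\bm v}$ whenever $|t|,|\bm v|\le\nu$, and that
\begin{equation}\label{ball}
|\bm v+\ip{\bm h(\theta_{0,\bm v})}f|\le\nu/2\qquad(|\bm v|\le\nu).
\end{equation}

\emph{Step 3: a density with a continuum of parameters.}
For small $w>0$, let $N=\{|e_1|<w\}\cup\{|e_2|<w\}$. Let $B$ be the parallelogram $\{|e_1|<w,\ |y_2-d^*|<w\}$ centered at $z^*$. It lies inside its square, and $|e_2|>w$ on it. Define
\[
\tilde f=(f+g_w)\ind_{\Z\setminus N}+\ind_B+\ind_{\sigma B}.
\]
Here $g_w$ lies in the span of a fixed smooth symmetric family dual to a basis of $S+\operatorname{span}\bm m_\eta$, and it is chosen to make $\tilde f-f$ orthogonal to that space. As $w\to0$, the matrix of this linear system tends to the identity and its right side tends to zero. Thus $g_w$ exists and tends to zero uniformly. Consequently $\tilde f$ is nonnegative, symmetric and uniformly bounded, and $\tilde f\to f$ almost everywhere. It is an auxiliary density and does not belong to $\PP$.

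Let $|t|<w/4$. Outside $N$, the signs of $e_i(\eta_t)$ do not depend on $t$. The line $e_1(\eta_t)=0$ bisects $B$, since it passes through its center, and the line $e_2(\eta_t)=0$ misses $B$. The mirror statements hold for $\sigma B$. Hence
\begin{equation}\label{flat}
\ip{\bm m_{\eta_t}}{\tilde f}=\ip{\bm m_\eta}{\tilde f}=\bm\pi\qquad(|t|<w/4).
\end{equation}

\emph{Step 4: a common objective.}
Consider the continuous map $\bm v\mapsto\bm v+\ip{\bm h(\theta_{t,\bm v})}{\tilde f}$. As $w\to0$, it converges to the map in~\eqref{ball}, uniformly over $|t|<w/4$ and $|\bm v|\le\nu$. Indeed, $\bm h(\theta_{t,\bm v})$ is uniformly continuous with compact range in $L^1$, and $\tilde f\to f$ boundedly almost everywhere.

Fix $w<\nu$ so small that the map sends the ball $|\bm v|\le\nu$ into itself for all $|t|<w/4$. Brouwer's theorem gives a fixed point $\bm v_t$; if $q=0$, there is nothing to solve. Put $f_t=f_{t,\bm v_t}$ and $\theta_t=\theta(f_t)$, so that $\ip{\bm h(\theta_t)}{\tilde f}=0$.

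The difference $\tilde f-f_t$ is now orthogonal to $S$, to $\bm h(\theta_t)$ and, by~\eqref{flat}, to $\bm m_{\eta_t}$. These functions span $E(f_t)$, so
\[
\ip{\nabla L(\cdot;\theta_t)}{\tilde f}=\ip{\nabla L(\cdot;\theta_t)}{f_t}=0 .
\]
Thus every $\theta_t$ minimizes the same convex function $\theta\mapsto\ip{L(\cdot;\theta)}{\tilde f}$.

\emph{Step 5: the contradiction.}
This function is constant on the segment from $\theta_0$ to $\theta_t$. Since $\tilde f=1$ on $B$, the convex function $L(z;\cdot)$ is affine on that segment for almost every $z\in B$. A subgradient at the midpoint is then a subgradient at both endpoints. By $A_1$, it follows that $\nabla L(z;\theta_t)=\nabla L(z;\theta_0)$ for almost every $z\in B$.

The spaces $S+T(\theta_t)$ therefore have the same finite-dimensional restriction to $B$. This restriction contains the constants. By $(*)$, it also contains $\ind\{e_1\le t(y_2-d^*)\}$ for every $|t|<w/4$. These functions jump across distinct lines and are linearly independent, a contradiction.
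\end{proof}

The last lemma constructs perturbations that given queries cannot see.

\begin{lemma}\label{ghost}
Let $|\eta-(0,1)|<\delta$, and let $r_1,\dots,r_k\in[-1,1]\setminus\{\rho\}$ with $k\ge s$, repetitions allowed. Let $\Pi$ be the product of the $s$ smallest of the numbers $a_j=\min(1,|r_j-\rho|)$. For every $\bm c\in\mathbb R^7$, there is a smooth symmetric $g\perp V_0$ with
\[
\ip{\bm m_\eta}g=\bm c,\qquad \|g\|\le e^{Ck^2}|\bm c|/\Pi,
\]
such that adding $g$ to a density changes none of the answers at $r_1,\dots,r_k$. The constant $C$ depends only on $\tau$ and $s$.
\end{lemma}

\begin{proof}
Take one of the eight arms on $e_1=0$, and let $d^*$ be the second coordinate of its midpoint. Let $\ell\le1$ be the $s$th smallest $a_j$, and use the coordinates $x=e_1/\ell$ and $d=y_2-d^*$. Choose $c_0\in(0,1)$, depending only on $\tau$, so that $\{|e_1|,|d|\le c_0\}$ lies inside the square and misses $e_2=0$. Let $\chi(x)=\exp\{-1/(c_0^2-x^2)\}$ for $|x|<c_0$, and zero otherwise. It satisfies $\|\chi\|_{C^j}\le e^{Cj^2}$ for $j\ge1$.

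The forms $y_1-r_jy_2$ and $y_2-r_jy_1$ are annihilated, respectively, by
\[
\frac{r_j-\rho}{\ell}\,\partial_x+\partial_d
\qquad\text{and}\qquad
\frac{1-r_j\rho}{\ell}\,\partial_x+r_j\,\partial_d .
\]
Scale these $2k$ operators to the form $A_i\partial_x+B_i\partial_d$ with $\max(|A_i|,|B_i|)=1$. For the first kind, $|A_i|=\min(1,a_j/\ell)$. For the second kind, $|A_i|\ge1/2$, because $|\rho|\le1/2$. Hence $\prod_i|A_i|\ge2^{-k}\Pi\ell^{-s}$. Put
\[
g_0=\prod_{i=1}^{2k}(A_i\partial_x+B_i\partial_d)
\left\{\frac{x^{2k-1}}{(2k-1)!}\,\chi(x)\chi(d)\right\}.
\]
The operators commute. Integration by parts therefore shows that $g_0$ is orthogonal to every bounded function of any one of the $2k$ forms. Thus $g_0+g_0\circ\sigma$ changes no answer and is orthogonal to $V_0$.

In the original coordinates, $\|g_0\|\le e^{Ck^2}\ell^{1-s}$. When $g_0$ is integrated over $\{e_1\le0\}$, every term containing $\partial_d$ vanishes. This leaves
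\[
\Bigl|\int_{e_1\le0}g_0\,dy\Bigr|
=\ell\,\chi(0)\Bigl(\int\chi\Bigr)\prod_i|A_i|
\ \ge\ c\,2^{-k}\,\Pi\,\ell^{1-s}.
\]
After rescaling, we have a perturbation of norm at most $e^{Ck^2}/\Pi$ that moves unit mass across the chosen arm and across its mirror image.

The eight arms and their mirror images connect all quadrants of each square. The eight resulting changes of $\ip{\bm m_\eta}{\cdot}$ are therefore fixed vectors that span $\mathbb R^7$. A linear combination with coefficients $O(|\bm c|)$ gives $g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
Start from the free pair $(f_0,S_0)=(1,V_0)$. Suppose that $(f_j,S_j)$ is free and that the first $j$ fits return the same values throughout $\PP(f_j,S_j)$. If the procedure stops on these values, Lemma~\ref{slide} gives the conclusion.

Otherwise, it chooses the same next loss throughout this set. Lemma~\ref{key} gives $f_{j+1}\in\PP(f_j,S_j)$ such that $(f_{j+1},S_{j+1})$ is free, where $S_{j+1}=S_j+T(\theta(f_{j+1}))$. We may require
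\[
\|f_{j+1}-f_j\|+|\eta(f_{j+1})-\eta(f_j)|\le2^{-j-2}\delta .
\]
Every law in $\PP(f_{j+1},S_{j+1})\subset\PP(f_j,S_j)$ satisfies the first-order condition at $\theta(f_{j+1})$. By convexity and $A_2$, its next fit returns that value. This continues the induction.

If the induction never ended, then $f_j$ and $\eta(f_j)$ would converge. The limit $f_\infty$ would satisfy~\eqref{mom} and belong to every $\PP(f_j,S_j)$. The procedure would then not stop at $f_\infty$, contrary to the assumption.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
For a symmetric law, the answers at $r$ and $1/r$ determine each other. We may thus assume that the queries $r_1,\dots,r_k$ lie in $[-1,1]$. Write $r_{k+1}$ for the reported value. For $-s<j\le0$, put $r_j=1$ and $\epsilon_j=1/2$. For $j\ge1$, put
\begin{equation}\label{rec}
\epsilon_j=e^{-Kj^2}\epsilon_{j-1}\cdots\epsilon_{j-s},
\end{equation}
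where $K=K(\tau,s,\delta)$ is large. In particular, $\epsilon_j\le\epsilon_{j-1}/8$ for $j\ge1$, and $4\sum_{j\ge1}\epsilon_j<\delta$.

We construct laws $f_j\in\PP$ with parameters $\eta_j=(\rho_j,1)$, starting from $f_0=1$ and $\rho_0=0$. When $r_j$ is announced, choose
\[
\rho_j\in\{\rho_{j-1},\ \rho_{j-1}+4\epsilon_j\}
\quad\text{with}\quad|\rho_j-r_j|\ge2\epsilon_j .
\]
For $1\le i<j$, we then have $|\rho_j-r_i|\ge2\epsilon_i-4\sum_{l>i}\epsilon_l\ge\epsilon_i$. The bound $|\rho_j-r_i|\ge\epsilon_i$ also holds for $i\le0$.

Apply Lemma~\ref{ghost} at $\eta_j$ to the points $r_i$ with $-s<i<j$, and to $\bm c=\bm\pi-\ip{\bm m_{\eta_j}}{f_{j-1}}$. Here $|\bm c|\le C\epsilon_j$ and $\Pi\ge\epsilon_{j-1}\cdots\epsilon_{j-s}$. The resulting $g$ satisfies
\[
\|g\|\le Ce^{C(j+s)^2-Kj^2}\le2^{-j-1}\delta
\]
for all $j\ge1$ if $K$ is large. Thus $f_j=f_{j-1}+g$ belongs to $\PP$, has parameter $\eta_j$, and agrees with all earlier answers. If $j\le k$, we answer the $j$th query according to $f_j$.

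When the procedure is run at $f_{k+1}$, it receives exactly these answers. It therefore reports $r_{k+1}$ and errs by at least $2\epsilon_{k+1}$.

It remains to bound $\epsilon_{k+1}$. Put $M_j=\max_{-s<i\le j}\omega_s^{-i}\log(1/\epsilon_i)$. By~\eqref{rec} and the identity $\sum_{i=1}^s\omega_s^{-i}=1$, we have $M_j\le M_{j-1}+Kj^2\omega_s^{-j}$. Hence $M_j$ is bounded, and $\epsilon_{k+1}\ge\exp(-C\omega_s^k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
Write $\rho=\rho_\tau$ and $\epsilon=\epsilon_n$. Since $|\widehat\rho-\rho|\le2$, we may assume that $k>k_0+s$ and that $\epsilon$ is below a small constant, chosen after $k_0$. By $A_3$,
\begin{equation}\label{out}
\kappa|\widehat\rho-\rho|\le\min_j|v_j|+\epsilon .
\end{equation}
Moreover, $\varsigma'(\rho)\le-\kappa$. Hence $\varsigma$ has a local inverse $G$ on a fixed neighborhood of zero, with $G(0)=\rho$ and with $C^s$ norm bounded in terms of $s$ and $\kappa$.

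The sign of $\widehat\varsigma(r)$ is correct whenever $|r-\rho|>\epsilon/\kappa$. Bisection thus gives $|r_0-\rho|\le2^{-k_0}+\epsilon/\kappa\le2^{1-k_0}$. The distances from $\rho$ of $r_1,\dots,r_s$ consequently decrease by factors of at least $98/12$. For large $k_0$ and small $\epsilon$, the value $|v_1|$ is as small as we wish, and $|v_{i+1}|\le|v_i|/2$ for $1\le i<s$.

Suppose that this halving continues up to $v_{j-1}$, and that all these candidates lie in the neighborhood where $G$ inverts $\varsigma$. If $v_{j-1}=0$, then~\eqref{out} finishes the argument. Otherwise, the weights in step~3 are at most $2^{s-1}$ in absolute value, and $|r_i-G(v_i)|\le C\epsilon$. The Lagrange remainder formula for $G$ at zero gives
\[
\max(|r_j-\rho|,|v_j|)\le C_1\bigl(|v_{j-1}\cdots v_{j-s}|+\epsilon\bigr),
\]
with $C_1=C_1(s,\kappa)\ge1$. In particular, $r_j$ stays in the neighborhood.

If the product is at most $\epsilon$, then~\eqref{out} again finishes the argument. Otherwise, the numbers $t_i=2C_1|v_i|$ satisfy $t_j\le t_{j-1}\cdots t_{j-s}$, because $s\ge2$. We take $k_0$ so large that $t_1\le1/2$. The halving then continues, and induction gives $\log(1/t_j)\ge c\,\omega_s^j$. Taking $j=k-k_0$ in~\eqref{out} proves the first assertion.

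We now verify $A_3$ on $\PP$. With $\Lambda=(1,\xi_1,\xi_2)^\top$, the gradient of the population check loss is
\[
\Gamma(r,\theta)=\mathbb E\bigl[\Lambda\{\ind(Y_1-rY_2\le\Lambda^\top\theta)-\tau\}\bigr].
\]
Under $P_0$, the filtered response is $\xi_1-r\xi_2$ plus an independent error, so $\varsigma(r)=-r$. The error has a trapezoidal density, which is bounded below near its $\tau$-quantile uniformly in $|r|\le1$. Since $f\ge1/2$, the objective is uniformly strongly convex on a ball of fixed radius around the reference minimizer. Its gradient at that point is $O(\delta)$. Hence $|\varsigma(r)+r|\le C\delta$ on $[-1,1]$.

Let $c_\tau=\min(\tau,1-\tau)$. For $|r|\le c_\tau$, the reference quantile line is $x_1=\tau+r(x_2-1/2)$, which stays away from the sides $x_1\in\{0,1\}$. Near these parameter values, the first derivatives of $\Gamma$ are integrals of $f$, with polynomial weights, along lines that cross each square. Thus $\Gamma$ is within $O(\delta)$ of its reference value in $C^s$. The implicit function theorem shows that $\varsigma(r)+r$ has $C^s$ norm $O(\delta)$ on $[-c_\tau,c_\tau]$. Also $\varsigma(\rho)=0$ by~(ii). These facts give $A_3$ with $\kappa=c_\tau/2$.

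Finally, every subgradient of the averaged sample objective differs from $\Gamma$ by at most a constant times the largest empirical discrepancy over half-planes within the four squares. These sets form a Vapnik--Chervonenkis class, and the $n/2$ pairs are independent. The discrepancy therefore has expectation $O(n^{-1/2})$ uniformly in the law \citep[Section~2.14]{VW}. Convexity and the local strong convexity above give $\epsilon_n=O_p(n^{-1/2})$ uniformly on $\PP$.
\end{proof}

\end{document}
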